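# Optimistic initial models are universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Szita and Lőrincz showed that in a tabular Markov decision process, exploration can be placed entirely in the agent's initial model: afterwards it is enough to update the model and act greedily. We prove that this principle extends to every finite class of episodic MDPs, whatever its structure. Take any learning agent, and record only its regret over $T$ episodes in each MDP of the class. From these numbers we build an explicit prior. Bayes' rule and greedy planning in the posterior mean then match the given agent in all MDPs of the class simultaneously, up to an additive $\sqrt T$, logarithmic factors and one factor of the episode length. This yields polynomial-time approximations of Bayes-optimal and minimax-optimal exploration. We also show that no polynomial-time agent can replace $\sqrt T$ by $T^{1/2-\eta}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

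## 1 Introduction

A reinforcement learning agent has to give up some reward in order to learn about its environment. The *optimistic initial model* algorithm (OIM) of Szita and Lőrincz (2008) does this without any exploration rule. It starts from the false belief that every action leads to a highly rewarding "Garden of Eden" state, and always acts greedily with respect to its current model.

We ask how much of exploration can be obtained in this way. The question matters most when the environment has known structure, so that one action carries information about others. The best strategy may then use actions that are certainly suboptimal, and the usual optimistic methods fail. We show that optimism placed in the initial model does not have this limitation.

Section 2 reviews earlier work. Section 3 constructs the *universal optimistic initial model* (UOIM), and Section 4 states its guarantees. Section 5 gives examples, and Section 6 summarizes the results. The proofs are in the appendices. We begin with the setting.

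### 1.1 Markov decision processes (MDPs)

The states form finite layers $X_1,\dots,X_{H+1}$, and $X_1$ contains only the start state. An episode lasts $H$ steps. In state $x$ the agent chooses an action $a$ from a finite set. It then observes an outcome $y=(r,x')$ from a finite set $Y(x,a)$, where $r\ge0$ is the reward and $x'$ lies in the next layer. The rewards along every path sum to at most 1.

A *model* $M$ specifies the outcome probabilities $M(y\mid x,a)$. We write $V_M^\pi$ for the expected return of policy $\pi$, and $V_M^*$ for the optimal expected return. None of our regret bounds depends on the number of states or actions. Partially observable problems are therefore included, with histories as states.

### 1.2 The exploration problem

The environment is an unknown member of a known finite class $\mathcal M$, with $|\mathcal M|\ge2$. An *agent* $\mathcal A$ is any rule, possibly randomized, that chooses actions from the whole history. If $R_k$ is the return of episode $k$, its regret over $T\ge2$ episodes is

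$$
\mathrm{Reg}_T(\mathcal A,M)=TV_M^*-E_M\sum_{k=1}^TR_k .
$$

No agent is best in all models at once. Minimax, Bayesian, gap-dependent and model-selection guarantees describe different ways of distributing regret over $\mathcal M$. The following notion covers all of them.

A *budget* is a function $b:\mathcal M\to[\sqrt T,\infty)$. It is *attainable* if some agent satisfies

$$
\mathrm{Reg}_T(\mathcal A,M)+\sqrt T\le b(M)\qquad\text{for all }M\in\mathcal M .
$$

The term $\sqrt T$ is the order of the random fluctuations of the total reward. Our goal is to approximately meet every attainable budget by initialization alone.

## 2 Related literature

### 2.1 Optimistic initialization

OIM learns tabular MDPs in polynomial time, and Szita and Lőrincz (2009) extended it to factored MDPs. Its fictitious experience acts as a bonus inversely proportional to the visit count. Such bonuses were studied by Kolter and Ng (2009), and Lee and Oh (2025) proved that they give nearly minimax tabular regret. Zamir et al. (2026) removed the remaining logarithms using a different bonus. All of these results rely on visit counts.

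### 2.2 Limits of greed and optimism

Greedy agents fail in many structured problems (Slivkins, Xu and Zuo, 2025). Acting optimally for the best plausible model can also be far from optimal, as can posterior sampling (Lattimore and Szepesvári, 2017).

Leike and Hutter (2015) showed that a prior over history-dependent environments can force a Bayesian agent to follow a prescribed policy. In contrast, our prior is supported on ordinary MDPs and uses no description of the agent it competes with.

### 2.3 General model classes

The decision-estimation coefficient characterizes the minimax regret of general classes, under growth conditions and up to a factor depending on $\ln|\mathcal M|$ (Foster et al., 2021; Foster, Golowich and Han, 2023; Chen et al., 2024). The corresponding algorithms repeatedly solve min-max problems over distributions of policies. Xu and Zeevi (2023) instead optimize a new belief in every round. Wagenmaker and Foster (2023) give finite-time bounds whose leading term is the optimal asymptotic regret of the instance.

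These results target the worst case or the asymptotic regime. Ours applies to every attainable budget at a given horizon, and needs no growth condition. We borrow from this literature the device of running an agent in a reference model and changing measure in Hellinger distance.

### 2.4 Bayesian methods

Bayes-optimal control is intractable even for finitely supported priors (Steimle, Kaufman and Denton, 2021). Sorg, Singh and Lewis (2010) and Hao and Lattimore (2022) plan in the posterior mean with an added uncertainty bonus. Zhang (2022) and Neu, Papini and Schwartz (2024) tilt the posterior towards high optimal values at every update. These are the algorithms closest to ours.

Two further ingredients have precedents: fractional posteriors (Walker and Hjort, 2001), and weights on pairs of hypotheses (Golovin, Krause and Ray, 2010).

## 3 Construction of the algorithm

The counts of OIM can be read as a limiting Dirichlet prior with one unit of mass on the Garden of Eden. Its model is then the posterior mean. We keep this scheme and change the prior. Fix $\mathcal M$, $T$, a budget $b$ and a confidence parameter $\delta\in(0,1]$.

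**Garden of Eden state.** We add a fictitious state $x_E$, which pays a reward $R_{\max}$ and ends the episode. No model of $\mathcal M$ ever enters it.

**Disagreement leads to Eden.** A hypothesis is a quadruple $(N_1,N_1',N_2,N_2')\in\mathcal M^4$. At $(x,a)$, it gives the outcome $y$ the probability

$$
\bigl(N_1(y\mid x,a)\,N_1'(y\mid x,a)\,N_2(y\mid x,a)\,N_2'(y\mid x,a)\bigr)^{1/4}.
$$

These numbers sum to at most 1, with equality exactly when the four models agree at $(x,a)$. The missing probability goes to $x_E$. The Eden reward of the hypothesis is $R_{\max}=c_0\,b(N_1)$, where $c_0=2\cdot10^5$. We make no attempt to optimize constants.

**Optimistic initial model.** Define the *urgency* of a pair of models as

$$
U(N,N')=\frac1T+\frac{(V^*_{N'}-V^*_N)^+}{b(N')}.
$$

It measures how fast an agent that settles for the value of $N$ spends the budget of $N'$. Put

$$
\Lambda=3\log_2\frac{2|\mathcal M|}{\delta},\qquad 
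\Lambda'=\Lambda\log_2(4T),\qquad 
w(N,N')\propto\frac{U(N,N')^{\Lambda}}{b(N)^{\Lambda'}},
$$

with $w$ normalized to sum to 1. The prior draws $(N_1,N_1')$ and $(N_2,N_2')$ independently from $w$.

**Model update.** Let $L_k(N)$ be the likelihood under $N$ of all outcomes seen before episode $k$. By Bayes' rule the two pairs remain independent, each with distribution

$$
\rho_k(N,N')\propto w(N,N')\bigl(L_k(N)L_k(N')\bigr)^{1/4}. \tag{1}
$$

The agent's model $\hat M$ replaces each parameter by its posterior mean. For $\rho=\rho_k$, this gives

$$
\hat M(y\mid x,a)=\Bigl(E_\rho\bigl(N(y\mid x,a)N'(y\mid x,a)\bigr)^{1/4}\Bigr)^2,
\qquad \hat R_{\max}=c_0\,E_\rho\, b(N). \tag{2}
$$

The remaining probability $e(x,a)=1-\sum_y\hat M(y\mid x,a)$ leads to $x_E$.

**Dynamic programming.** The agent solves $\hat M$ by backward induction and follows the greedy policy. Any deterministic policy within $1/T$ of optimal will do, so finite precision suffices.

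> **Algorithm 1: UOIM**
>
> **Input:** $\mathcal M$, $T$, $b$, $\delta$.
>
> **Initialization:** $\rho_1:=w$.
>
> **For** $k=1,2,\dots$
> 1. Form the posterior mean model (2).
> 2. Compute its greedy policy $\pi_k$ and follow it for one episode.
> 3. Update the posterior by (1).

An episode takes $O(|\mathcal M|^2)$ operations for each triple $(x,a,y)$.

## 4 Analysis

### 4.1 Relationship to other methods

**Exploration bonuses.** UOIM adds no bonus and uses no randomization. The term $e(x,a)\hat R_{\max}$ in its Bellman equation is part of its belief. The term decays because Bayes' rule discredits hypotheses that keep predicting a visit to $x_E$.

**Confidence sets and posterior sampling.** These methods play policies that are optimal in some member of $\mathcal M$. The model $\hat M$ generally lies outside $\mathcal M$, and it can favor an action whose only merit is that the candidate models disagree about it.

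**Min-max methods.** UOIM solves a single ordinary MDP per episode. The competing agent appears only in the proof.

### 4.2 Universality

Throughout, $C$ denotes an absolute constant, and $b_{\min}=\min_N b(N)$.

**Theorem 4.1.** *Let $b$ be attainable, and let UOIM run in any $M\in\mathcal M$. With probability at least $1-\delta$,*

$$
\sum_{k=1}^{\infty}\Bigl(V_M^*-V_M^{\pi_k}-\frac{C\,b(M)}{T}\Bigr)^+\le C\,H\,G_M\,b(M),
\qquad G_M=\Lambda'\ln\frac{2b(M)}{b_{\min}} .
$$

*In particular, let $\mathcal A$ be any agent, and take $b=\mathrm{Reg}_T(\mathcal A,\cdot)+\sqrt T$ and $\delta=1/T$. Then, with $\Phi=H\ln^2T\,\ln(|\mathcal M|T)$,*

$$
\mathrm{Reg}_T(\mathrm{UOIM},M)\le C\,\Phi\,\bigl(\mathrm{Reg}_T(\mathcal A,M)+\sqrt T\bigr)\qquad\text{for every }M\in\mathcal M .
$$

The first inequality also gives a guarantee of the kind proved for OIM. For every $\epsilon\ge2Cb(M)/T$, at most $2CHG_Mb(M)/\epsilon$ episodes of the infinite run are more than $\epsilon$ from optimal.

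The proof is in Appendix A. Its main step runs $\mathcal A$ inside the current model $\hat M$. If the greedy policy rarely reaches Eden, then $\mathcal A$ rarely reaches it either. Hence $\mathcal A$ cannot quickly tell apart the two models of a typical pair. Since it meets both of their budgets, a typical pair has low urgency. The prior favors urgent pairs so strongly that the true model cannot be urgent either.

### 4.3 Near-optimal exploration in polynomial time

An attainable budget need not be known in advance. Suppose that $\mathcal M$ is given by its probability tables. We count arithmetic operations, including powers and sampling, at unit cost.

**Theorem 4.2.** *There is a randomized algorithm that takes $\mathcal M$, $T$, $\delta'$ and a positive prior $p$ on $\mathcal M$, and runs in time polynomial in the input size, $T$ and $\ln(1/\delta')$. With probability at least $1-\delta'$, it outputs a budget for which UOIM with $\delta=1/T$ satisfies*

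$$
\sum_Mp(M)\,\mathrm{Reg}_T(\mathrm{UOIM},M)\le C\,\Phi\Bigl(\min_{\mathcal A}\sum_Mp(M)\,\mathrm{Reg}_T(\mathcal A,M)+\sqrt T\Bigr).
$$

*The same holds with both averages replaced by maxima over $M$.*

The proof is in Appendix B.

### 4.4 The square root is a computational threshold

**Theorem 4.3.** *Fix $\eta\in(0,1/2]$ and $c>0$. Suppose that an agent is given a class $\mathcal M$ with $H=1$, the horizon $T$, and an upper bound $B$ on the minimax regret. Suppose also that it runs in time polynomial in the input size and $T$, and that its regret in every $M\in\mathcal M$ is at most*

$$
\ln^c(|\mathcal M|T)\,\bigl(B+T^{1/2-\eta}\bigr).
$$

*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

By Theorem 4.1, UOIM has a guarantee of this form for $\eta=0$. The proof of Theorem 4.3 is in Appendix C.

## 5 Examples

### 5.1 Classes with a known rate

Suppose that the minimax regret of $\mathcal M$ is at most $aT^\alpha$ for all $T$, where $a\ge1$ and $1/2\le\alpha<1$. To run for $K$ episodes, put $\Psi=H\ln K\ln(|\mathcal M|K)$ and assume $K\ge2\Psi$. Choose $T=\lceil K/\Psi\rceil$, $\delta=1/K$ and the constant budget $2aT^\alpha$. Theorem 4.1 gives regret

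$$
O\bigl(aK^\alpha\Psi^{1-\alpha}\bigr).
$$

Here all hypotheses share a single value of $R_{\max}$, as in OIM.

An infinite class can be replaced by a finite net. If all outcome distributions of two models are within $\zeta$ in total variation, then their values differ by at most $H\zeta$, and the laws of $K$ episodes differ by at most $KH\zeta$. Thus $\zeta=1/(HK^2)$ changes the regret by $O(1)$.

### 5.2 An informative action

Consider $n$ arms. In model $j$, arm $j$ pays 1 and the others pay $1/2$. One extra action pays 0 and announces $j$.

The extra action is suboptimal in every model and in every mixture of models. Confidence-set optimism, posterior sampling, and greedy play under any prior on $\mathcal M$ therefore never take it. For $K\le n/2$ and uniformly random $j$, they miss arm $j$ with probability at least $1/2$. Their worst-case regret is thus at least $K/4$.

The minimax regret is at most 1, so UOIM has regret $O(\sqrt{K\ln K\ln(nK)})$. This shows that the prior must leave the class $\mathcal M$ for a result like Theorem 4.1 to hold.

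## 6 Summary of the results

Every attainable distribution of regret over a finite class of episodic MDPs can be approximated by a deterministic greedy agent with an explicit optimistic initial model. Initial models that approximate Bayes-optimal and minimax-optimal exploration can be found in polynomial time. The exponent of the additive term $\sqrt T$ cannot be lowered by any efficient method, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We do not know whether the factors $H$ and $\ln|\mathcal M|$ are necessary. Because of them, specialized tabular algorithms have better bounds on the tabular class. The factor $H$ disappears if policies are treated as actions and trajectories as outcomes, but planning may then take exponential time. Tasks without resets are not covered.

## Appendix A. Proof of universality

For probability distributions on a finite set, let $D(P,Q)=1-\sum\sqrt{PQ}$. We use two standard facts. For every event $\mathcal E$ and every function $f$ with values in $[0,1]$,

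$$
P(\mathcal E)\le2Q(\mathcal E)+4D(P,Q),\qquad |E_Pf-E_Qf|\le\sqrt{2D(P,Q)}. \tag{3}
$$

We regard $x_E$ as an additional outcome, which has probability zero in the models of $\mathcal M$.

The first lemma is known (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma A.1.** *Let $P$ and $Q$ be laws of a sequence of bounded length, generated by history-dependent kernels $P_s$ and $Q_s$. Then*

$$
D(P,Q)\le17\,E_P\sum_sD(P_s,Q_s).
$$

*Proof.* Work under $P$. Let $d_s=D(P_s,Q_s)$, and let $\xi_s=\sqrt{Q_s/P_s}-1$, evaluated at the $s$-th term. Given the past, $E\xi_s=-d_s$ and $E\xi_s^2\le2d_s$. Put $z_s=\prod_{j\le s}(1+\xi_j)$. The final value of $z_s$ has mean $1-D(P,Q)$.

Define $\varphi(z)=z-(z-1)^2/2$ on $[0,2]$, and $\varphi(z)=3/2$ for $z\ge2$. Then $\varphi(1)=1$, $\varphi(z)\le z$, $\varphi\ge-1/2$ and $z\varphi'(z)\le1$. Moreover, $\varphi'$ is 1-Lipschitz.

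If $z_{s-1}\le4$, the expected decrease of $\varphi$ in step $s$ is at most

$$
z_{s-1}\varphi'(z_{s-1})\,d_s+z_{s-1}^2d_s\le17d_s .
$$

If $z_{s-1}>4$, then $\varphi$ decreases only when $\xi_s<-1/2$. This has probability at most $8d_s$, and the decrease is at most 2. Summing over $s$ proves the lemma. ∎

The next lemma says that the probability of reaching Eden controls the distance between the agent's model and the models it averages.

**Lemma A.2.** *Let $\rho$ be any distribution on pairs, and let $\hat M$ be given by (2). Consider any experiment of bounded length that chooses actions and stops according to its history, and that stops on reaching $x_E$. Let $\hat P$ and $P_N$ be its laws in $\hat M$ and in $N$. Then*

$$
E_\rho\bigl[D(\hat P,P_N)+D(\hat P,P_{N'})\bigr]\le34\,\hat P(x_E\text{ is reached}).
$$

*Proof.* Fix $(x,a)$ and omit it from the notation. For every ordinary outcome,

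$$
\sqrt{\hat M}=E_\rho(NN')^{1/4}\le\tfrac12E_\rho\bigl(\sqrt N+\sqrt{N'}\bigr).
$$

Multiplying by $\sqrt{\hat M}$ and summing over these outcomes gives

$$
E_\rho\bigl[D(\hat M,N)+D(\hat M,N')\bigr]\le2e(x,a).
$$

Now apply Lemma A.1 with $P=\hat P$. The choices of actions contribute nothing, since they have the same kernels under both laws. The expected sum of $e(x,a)$ along the experiment is the probability of reaching $x_E$. ∎

For a distribution $\rho$ on pairs, we use the following notation:

- $\bar b=E_\rho\, b(N)$;
- $v$ is the optimal value of $\hat M$, including the Eden reward;
- $\pi$ is the greedy policy chosen by the agent;
- $I$ is the probability that $\pi$ reaches $x_E$ in $\hat M$;
- $\hat r$ is the expected ordinary reward of $\pi$ in $\hat M$.

Since $\pi$ is within $1/T$ of optimal,

$$
v\le\hat r+c_0\bar bI+1/T. \tag{4}
$$

Call a pair $(N,N')$ *calm* if

$$
U(N,N')\le10^6\Bigl(I+\frac1T\Bigr)
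\quad\text{and}\quad 
V_N^*\le v+10^6\,\bar b\Bigl(I+\frac1T\Bigr). \tag{5}
$$

Call $\rho$ *sound* if the calm pairs have mass at least $1/8$. The following lemma is the only place where the competing agent is used.

**Lemma A.3.** *Let $\mathcal A$ be any agent. Call $N$ covered if $\mathrm{Reg}_T(\mathcal A,N)+\sqrt T\le b(N)$. For every $\rho$, the pairs that are calm or contain an uncovered model have mass at least $1/4$. In particular, if $b$ is attainable, then every $\rho$ is sound.*

*Proof.* If $I>10^{-4}$, every pair is calm, because $U\le2$, $V_N^*\le1$ and $\bar b\ge1$. Otherwise let $t=\min\{T,\lfloor10^{-4}/I\rfloor\}$, with $t=T$ if $I=0$. Then

$$
tI\le10^{-4},\qquad \frac1t\le2\cdot10^4\Bigl(I+\frac1T\Bigr). \tag{6}
$$

*Step 1: an experiment.* Run $\mathcal A$ from its beginning. Let $S_j$ be the total ordinary reward of its first $j$ episodes. Stop in the first episode $\sigma$ in which $x_E$ is reached, or after which $\sigma v-S_\sigma>60\bar b$ or $\sigma=t$. Let $\hat P$ and $P_N$ be the laws of this experiment.

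In $\hat M$, each episode has conditional expected return at most $v$, counting the Eden reward. Optional stopping gives

$$
c_0\bar b\;\hat P(x_E\text{ is reached})\le\hat E[\sigma v-S_\sigma]\le60\bar b+v .
$$

By (4), $v\le2+20\bar b\le22\bar b$. Hence $\hat P(x_E\text{ is reached})\le5\cdot10^{-4}$.

*Step 2: typical pairs.* Let $D^\pi_N$ be the distance $D$ between the laws of one episode of $\pi$ in $\hat M$ and in $N$. Applying Lemma A.2 to the experiment and to this single episode gives

$$
E_\rho\bigl[D(\hat P,P_N)+D(\hat P,P_{N'})+tD_N^\pi\bigr]\le34\,(5\cdot10^{-4}+tI)<0.025 .
$$

Call a pair *typical* if the quantity in brackets is at most $0.1$ and $b(N)\le2\bar b$. By Markov's inequality, the typical pairs have mass at least $1/4$.

It remains to show that a typical pair of covered models is calm. Fix such a pair. By (3), $V_N^*\ge V_N^\pi\ge\hat r-\sqrt{0.2/t}$. Together with (4) and (6), this gives

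$$
t(v-V_N^*)\le20\bar b+1+\sqrt T\le22\bar b. \tag{7}
$$

*Step 3: a run that is normal in three models.* Let $\mathcal E_N$ be the event that $x_E$ is not reached and

$$
-16\sqrt T\le\sigma V_N^*-S_\sigma\le16\,b(N).
$$

Under $P_N$, split the middle expression as

$$
\sum_{j\le\sigma}\bigl(V_N^*-E[R_j\mid\text{past}]\bigr)+\sum_{j\le\sigma}\bigl(E[R_j\mid\text{past}]-R_j\bigr).
$$

The first sum is nonnegative and has mean at most $\mathrm{Reg}_T(\mathcal A,N)$. The second has mean zero and variance at most $T/4$. As $N$ is covered, the inequalities of Markov and Chebyshev give $P_N(\mathcal E_N^c)\le1/16+1/1024\le1/8$. The same holds for $N'$. By (3),

$$
\hat P(\mathcal E_N^c)+\hat P(\mathcal E_{N'}^c)\le\tfrac12+0.4 .
$$

In $\hat M$, the conditional mean of each ordinary return is at most $v$. Chebyshev's inequality therefore gives $\hat P(S_\sigma>\sigma v+16\sqrt T)\le1/1024$. Consequently, some run lies in $\mathcal E_N\cap\mathcal E_{N'}$ and satisfies $S_\sigma\le\sigma v+16\sqrt T$.

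*Step 4: conclusion.* On this run, (7) gives

$$
\sigma v-S_\sigma\le22\bar b+16b(N)\le54\bar b .
$$

The run does not reach $x_E$ either, so it must have stopped at $\sigma=t$. It follows that

$$
tV_{N'}^*-16b(N')\le S_t\le tV_N^*+16\sqrt T
$$

and

$$
tV_N^*-16b(N)\le S_t\le tv+16\sqrt T .
$$

The first chain gives $U(N,N')\le33/t$. The second gives $V_N^*\le v+48\bar b/t$. By (6), the pair is calm. ∎

From now on, $M$ is the true model and $b$ is an arbitrary budget. The next lemma shows that the posterior keeps the two preferences built into the prior.

**Lemma A.4.** *With probability at least $1-\delta/2$, for all $k$,*

$$
\rho_k\bigl\{(N,N'):U(N,M)>2U(N,N')\bigr\}<\tfrac18
\qquad\text{and}\qquad E_{\rho_k}b(N)\le3b(M).
$$

*Proof.* Let $\Gamma=2|\mathcal M|/\delta\ge4$, so that $2^\Lambda=\Gamma^3$. Each ratio $L_k(N)/L_k(M)$ is a nonnegative supermartingale starting at 1. By Ville's inequality and a union bound, all these ratios stay at most $\Gamma$ with probability at least $1-\delta/2$. Assume this event.

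If $U(N,M)>2U(N,N')$, then (1) gives

$$
\rho_k(N,N')\le2^{-\Lambda}\Gamma^{1/4}\rho_k(N,M).
$$

The total mass of such pairs is at most $|\mathcal M|\Gamma^{-11/4}<1/8$.

Next, all urgencies lie in $[1/T,2]$. If $b(N)>2b(M)$, comparison with the pair $(M,M)$ gives

$$
\rho_k(N,N')\,b(N)\le\Gamma^{1/2}(2T)^\Lambda\,2^{1-\Lambda'}b(M)=2\Gamma^{-5/2}b(M).
$$

There are at most $|\mathcal M|^2\le\Gamma^2/4$ such pairs, so together they contribute at most $b(M)$ to the mean. The other pairs contribute at most $2b(M)$. ∎

The last lemma bounds the total error of the agent's predictions. Let $D_k$ be the distance $D$ between the laws of one episode of $\pi_k$ in $M$ and in the $k$-th model $\hat M$.

**Lemma A.5.** *With probability at least $1-\delta/2$, we have $\sum_{k=1}^\infty D_k\le68\,H\,G_M$.*

*Proof.* Fix $k$ and a pair $h=(N,N')$. For a partial trajectory $z$ of $\pi_k$, let $m(z)$ be the product of $\sqrt M$ along $z$, and let $g_h(z)$ be the product of $(NN')^{1/4}$. Define

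$$
d_h(x,a)=1-\sum_y\sqrt{M(y\mid x,a)}\,\bigl(N(y\mid x,a)N'(y\mid x,a)\bigr)^{1/4}\in[0,1].
$$

Let $s_j=\sum_zm(z)g_h(z)$, summed over the trajectories of length $j$. Then $s_0=1$ and

$$
s_j-s_{j+1}=\sum_zm(z)g_h(z)d_h(z)\ge0,
$$

where $d_h(z)$ is evaluated at the state-action pair that follows $z$. Put $a_k(h)=1-s_H$.

Since $\sum_zg_h(z)^2\le1$, we have $\sum_z(m-g_h)^2\le2-2s_j\le2a_k(h)$. The inequality $m^2\le2mg_h+(m-g_h)^2$ then yields

$$
\sum_zm(z)^2d_h(z)\le4a_k(h)\qquad\text{for each }j<H. \tag{8}
$$

By (2), $E_{\rho_k}d_h(x,a)$ is exactly the distance $D$ between $M$ and $\hat M$ at $(x,a)$. Lemma A.1, applied under $M$, and (8) now give

$$
D_k\le68Ha_k,\qquad\text{where }a_k=E_{\rho_k}a_k(h).
$$

Let $\tau_j$ be the trajectory of episode $j$, and define

$$
Z_k=\sum_hw(h)\prod_{j<k}\frac{g_h(\tau_j)}{m(\tau_j)} .
$$

The summands are proportional to $\rho_k(h)$, so $E[Z_{k+1}\mid\text{past}]=(1-a_k)Z_k$. Hence $Z_k\exp(\sum_{j<k}a_j)$ is a nonnegative supermartingale starting at 1. Also, $Z_k\ge w(M,M)$. By Ville's inequality, with probability at least $1-\delta/2$,

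$$
\sum_ka_k\le\ln\frac{2}{\delta\,w(M,M)}
\le\ln\frac{2|\mathcal M|^2}{\delta}+\Lambda\ln(2T)+\Lambda'\ln\frac{b(M)}{b_{\min}}\le G_M .
$$

The last step uses $2|\mathcal M|^2/\delta\le2^\Lambda$ and $\Lambda\ln(4T)=\Lambda'\ln2$. ∎

We can now prove the main theorem, in a form that will also be used in Appendix B.

**Theorem A.6.** *For every budget $b$ and every $M\in\mathcal M$, with probability at least $1-\delta$,*

$$
\sum_{k:\ \rho_k\text{ is sound}}\Bigl(V_M^*-V_M^{\pi_k}-\frac{Cb(M)}T\Bigr)^+\le C\,H\,G_M\,b(M).
$$

*Proof.* Assume the events of Lemmas A.4 and A.5, and let $\rho_k$ be sound. By Lemma A.4, some calm pair satisfies $U(N,M)\le2U(N,N')$, and $\bar b\le3b(M)$. The definition of urgency and (5) give

$$
V_M^*\le V_N^*+b(M)\,U(N,M)\le v+5\cdot10^6\,b(M)\Bigl(I+\frac1T\Bigr).
$$

Since $M$ never reaches $x_E$, (3) gives $I\le4D_k$. It also gives

$$
\hat r-V_M^{\pi_k}\le\sqrt{2D_k}\le\sqrt T\Bigl(D_k+\frac1T\Bigr).
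$$

Combining these bounds with (4) and $\sqrt T\le b(M)$, we obtain

$$
V_M^*-V_M^{\pi_k}\le C\,b(M)\Bigl(D_k+\frac1T\Bigr).
$$

Summing with Lemma A.5 completes the proof. ∎

*Proof of Theorem 4.1.* If $b$ is attainable, every $\rho_k$ is sound by Lemma A.3. This proves the first claim. For the second, $\sqrt T\le b\le2T$ implies $HG_M\le C\Phi$, and the failure event adds at most $\delta T=1$ to the regret. ∎

## Appendix B. Computing the budget

An unsound posterior indicates which budgets are too small. We raise them until simulation finds no such posterior.

*Proof of Theorem 4.2.* Start with $b\equiv\sqrt T$, and repeat the following two steps.

1. **Test.** Simulate UOIM for $T$ episodes, $q$ times in each model, and check every posterior for soundness using (5). If all are sound, output $b$.
2. **Raise.** Otherwise take an unsound $\rho$, and let $\mu$ be the average of its two marginals. Let $\mathcal S=\{N:b(N)<2T,\ \mu(N)>0\}$ and $\theta=\min_{N\in\mathcal S}p(N)b(N)/\mu(N)$. Increase $b(N)$ by $\theta\mu(N)/p(N)$ for every $N\in\mathcal S$.

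Let $\mathcal A^\circ$ be a Bayes-optimal agent, and put $b^\circ=\mathrm{Reg}_T(\mathcal A^\circ,\cdot)+\sqrt T\le2T$. If $\rho$ is unsound, Lemma A.3 shows that the pairs containing a model with $b(N)<b^\circ(N)$ have mass more than $1/8$. Therefore

$$
\mu\{N:b(N)<b^\circ(N)\}>1/16. \tag{9}
$$

In particular, $\mathcal S$ is nonempty.

A raise at most doubles each budget, and it exactly doubles at least one budget that is below $2T$. Thus $b\le4T$ throughout, and there are at most $J=|\mathcal M|\log_2(4T)$ raises.

A raise increases $\sum_Np(N)b(N)$ by at most $\theta$. By (9), at least $\theta/16$ of the increase goes to models with $b(N)<b^\circ(N)$. The total increase of $b(N)$ during raises that begin with $b(N)<b^\circ(N)$ is at most $2b^\circ(N)$. Hence the values of $\theta$ sum to at most $32\sum_Np(N)b^\circ(N)$, and the output satisfies

$$
\sum_Np(N)b(N)\le33\sum_Np(N)b^\circ(N). \tag{10}
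$$

Call a budget *bad* if, in some model, UOIM meets an unsound posterior within $T$ episodes with probability more than $1/T$. A bad budget passes the test with probability at most $e^{-q/T}$. With $q=\lceil T\ln((J+1)/\delta')\rceil$, the output is bad with probability at most $\delta'$.

If the output is not bad, Theorem A.6 gives

$$
\mathrm{Reg}_T(\mathrm{UOIM},M)\le C\Phi\,b(M)+2\qquad\text{for every }M .
$$

Averaging over $p$ and using (10) proves the first claim.

For the minimax version, keep $b$ constant and double it whenever the test fails. By Lemma A.3, the test cannot fail once $b$ exceeds the minimax regret plus $\sqrt T$. The output is therefore at most twice that quantity, and the rest of the argument is unchanged. ∎

## Appendix C. Proof of the computational threshold

An instance of *Red-Blue Set Cover* consists of red elements, blue elements and sets of these elements, with at most $n$ of each. The task is to choose sets that cover all blue elements and as few red elements as possible. Approximating the optimum within $2^{(\log n)^{1-o(1)}}$ is NP-hard (Dinur and Safra, 2004; Carr et al., 2000). In particular, approximating it within any fixed power of $\ln n$ is NP-hard.

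*Proof of Theorem 4.3.* We may assume that $n$ is large, that a cover exists, and that the optimum $\kappa$ is at least 1. We may also assume that $\kappa$ is known, by trying all $n$ values and keeping the best cover found. Put $z=\lceil10/\eta\rceil$ and

$$
T=n^{2z},\quad u=n^{z-20},\quad t=n^{2z-7},\quad \Delta=n^{-z-5},\quad \Delta'=n^{-z-14},\quad \ell=\lceil\ln T\rceil .
$$

Then $u\ge T^{1/2-\eta}$, $nt\Delta'=u$, $T\Delta'=un^6$ and $t\Delta=un^8$.

*The class.* There is a probe action $p_j$ for each red element $j$, an action $a_S$ for each set $S$, and two further actions $e_+$ and $e_-$. An outcome consists of a reward and, possibly, an independent alarm that names the true model.

In the null model, probes pay 0, all other actions pay Bernoulli$(1/2)$ rewards, and there are no alarms. The other models differ from it as follows.

- In the model of a red element $j$, probe $p_j$ raises an alarm with probability $1/u$. Every $a_S$ with $j\in S$ has mean reward $1/2-\Delta$.
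- Each blue element $i$ has two models, $(i,+)$ and $(i,-)$. In $(i,\pm)$, every $a_S$ with $i\in S$ raises an alarm with probability $1/t$, and $e_\pm$ has mean reward $1/2+\Delta'$.

*A cover gives a good agent.* Take an optimal cover. Play the probe of each of its $\kappa$ red elements $u\ell$ times. Then play the action of each of its sets $t\ell$ times, and then play $e_+$ until the end. After any alarm, act optimally.

The probes cost at most $\kappa u\ell$. In a blue model, the set actions cost at most $nt\ell\Delta'=u\ell$. In a blue model, or in the model of a covered red element, the alarm is missed with probability at most $1/T$. The remaining models lose nothing after the probes. Hence the minimax regret is at most

$$
B=(\kappa+1)u\ell+1 .
$$

*A good agent gives a cover.* Given this $B$, the assumed agent has regret at most

$$
Q=u\kappa\,(\ln n)^{O(1)}\le un^2
$$

in every model. Simulate it in the null model, which takes time polynomial in $n$. Let $\mathcal C$ consist of the sets whose action is played at least $t/(2n)$ times. Let $\mathcal R$ consist of the red elements probed at least $u/2$ times.

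We compare the null law $P_0$ with the law $P_M$ in another model $M$. By Pinsker's inequality, resetting the perturbed reward means of $M$ to $1/2$ changes $P_M$ by at most $\sqrt{2T}\Delta\le2n^{-5}$ in total variation. After this reset, an alarm-free history whose alarm probabilities sum to at most $1/2$ has at least half of its null probability. Thus, for any event $\mathcal E$ consisting of such histories,

$$
P_0(\mathcal E)\le2P_M(\mathcal E)+4n^{-5}. \tag{11}
$$

In the model of a red element $j$, the probability that $\mathcal C$ covers $j$ is at most $2nQ/(t\Delta)\le2n^{-5}$. By (11),

$$
P_0(\mathcal C\text{ covers }j\text{ and }j\notin\mathcal R)\le8n^{-5}.
$$

In the model $(i,\pm)$, the probability that $e_\pm$ is played at most $T/2$ times is at most $2Q/(T\Delta')\le2n^{-4}$. In every run, one of $e_+$ and $e_-$ is played at most $T/2$ times. If $\mathcal C$ misses $i$, then the sets containing $i$ are played fewer than $t/2$ times in total. Applying (11) to both signs gives

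$$
P_0(\mathcal C\text{ misses }i)\le16n^{-4}.
$$

Finally, each probe costs $1/2$ in the null model, so $E_0|\mathcal R|\le4Q/u$.

It follows that, with probability at least $3/4-O(n^{-3})$, the family $\mathcal C$ covers all blue elements and at most $16Q/u=\kappa(\ln n)^{O(1)}$ red elements. This is a randomized polynomial-time approximation within a polylogarithmic factor, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
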